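# Universally Optimal Private Disclosure of a Binary State

Claude

*Autonomous unpublished manuscript*

## Abstract

A data holder wants to disclose a binary state that is correlated with a finite secret, under a known prior. A private signal is *universally optimal* if every decision maker weakly prefers it to every other private signal. Such signals were known to exist under perfect privacy, and under inferential privacy when the secret is binary. We ask which privacy requirements always admit one. For convex constraints on the adversary's posterior that never let a secret value be ruled out, we give a necessary and sufficient condition, based on submodularity. We also construct an explicit mechanism for secrets with any finite number of values. It is universally optimal when every yes/no attribute of the secret is protected by a common hypothesis-testing guarantee, such as pure, approximate or Gaussian privacy. It is also universally optimal under $\varepsilon$-local information privacy and under total variation bounds on the posterior. In contrast, the usual pairwise versions of pure and Gaussian privacy lose the property at every positive budget once the secret has three values.

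## 1 Introduction

A public disclosure has many readers. When a firm reports whether a quarter was good, its lenders, suppliers and investors use the report for different decisions. If the firm distorts the report to protect a correlated secret, each reader may want a different distortion, and the firm seems to need their utility functions before it can choose a mechanism.

This difficulty disappears when one private signal is best for all readers at once. *Which privacy requirements guarantee such a signal? When it exists, how is it built?*

We study a state $Y\in\{0,1\}$ and a secret $S$ with $n$ possible values, drawn from a known distribution. A mechanism observes both and releases a signal $T$. A privacy standard restricts the joint law of $(S,T)$. We call the standard *universal* if, however $Y$ is correlated with $S$, some private signal Blackwell dominates all other private signals about $Y$.

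He, Sandomirskiy and Tamuz (2022) proved that perfect privacy is universal. Wang, Zheng, Lin, Fanti and Wu (2024) proved that $\varepsilon$-inferential privacy ($\varepsilon$-IP) is universal when $n=2$. For $n>2$ they gave a program that depends on the utility function, and they left a closed-form solution open.

We show that the number of secret values is not what decides the matter. The shape of the privacy constraint does. Call a standard *non-excluding* if no private signal ever rules out a value of the secret. Our results are as follows.

1. **Characterization of universal posterior constraints:** Suppose the posterior about $S$ must lie in a compact convex set. If this constraint is non-excluding, it is universal if and only if three conditions hold (Theorem 4.2). The set must be cut out by bounds on probabilities of events. The best performance of a private test must be submodular in the event being tested. Its differences must grow at a specified rate with the size of the test. The submodular structure is necessary for every non-excluding standard (Theorem 4.1).

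2. **An explicit mechanism for any finite secret:** If the adversary's permitted advantage is submodular and totally positive, we give a formula for a universally optimal mechanism (Theorem 5.1). This covers $\varepsilon$-local information privacy and total variation bounds on the posterior, each with at most $n+2$ output values (Corollary 5.4).

3. **The universal form of hypothesis-testing privacy:** For every trade-off function, the standard that makes each event about the secret hard to distinguish from its complement is universal. For $n\ge3$ and positive budgets, the pairwise pure and Gaussian standards are not. Moreover, any non-excluding universal relaxation of these pairwise standards allows every test that the event-level standard allows (Theorem 5.2).

4. **Feasible beliefs for two approximately independent signals:** For a class of dependence bounds that includes the examples above, we determine exactly which pairs of belief distributions two signals can induce (Theorem 6.1).

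**Related work.** Inferential privacy was formulated by Ghosh and Kleinberg (2016). Its event-level variant is an instance of pufferfish privacy (Kifer and Machanavajjhala, 2014). Trade-off functions as privacy guarantees are due to Dong, Roth and Su (2022).

In differential privacy, universal optimality holds for a count query (Ghosh, Roughgarden and Sundararajan, 2009; see also Schmutte and Yoder, 2022) and fails for many other queries (Brenner and Nissim, 2014). Zhang (2026) measures its failure under local privacy when the state is the secret itself.

For general states, Strack and Yang (2024) describe the undominated perfectly private signals, and Ercan (2026, §29) determines when one of them is greatest. Xu and Zhao (2025a,b) describe the undominated signals under posterior constraints, where informativeness concerns the state and the secret jointly. We ask when a single signal dominates all others about a binary state.

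The closest conceptual precedent is the theorem of Huber and Strassen (1973). They showed that submodular (2-alternating) capacities yield one least favorable pair for robust testing at all levels. Our problem is different, and in it submodularity of the upper probability is not sufficient (Corollary 5.4).

**Relation to Wang et al. (2024).** We use their model, and our paths in §3 encode their upper-left structures. Their solution for binary secrets rests on the fact that two cell widths can be maximized simultaneously. With more secret values, the events that must be detected change with the decision maker's threshold, and the task is to determine when all these demands are compatible. We do not give a closed form for the undominated pairwise $\varepsilon$-IP signals. We show that in general none of them is best for everyone, and we solve the event-level standard, which coincides with theirs when $n=2$.

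## 2 Problem Formulation

The secret takes values in a finite set $\mathcal S$ with $|\mathcal S|=n\ge2$, and has a full-support prior $\pi$. Let $q_s=\mathbb P(Y=1\mid S=s)$ and $y_s=\pi_sq_s$. For a vector $x$ and an event $A\subseteq\mathcal S$, write $x(A)=\sum_{s\in A}x_s$. An event is *proper* if it is neither $\emptyset$ nor $\mathcal S$.

### 2.1 Privacy Metrics

A *test* of $T$ is an event $E$ determined by $T$ and independent randomness. Its *profile* is the vector $x_s=\mathbb P(S=s,E)$, and its *size* is $\mathbb P(E)=x(\mathcal S)$.

**Definition 2.1 (Privacy standard).** A standard for the prior $\pi$ is a nonempty family of joint laws of $(S,T)$, called private, with two properties. It is closed under post-processing, and the set $Z$ of profiles of tests of private signals is compact and convex. It is *non-excluding* if $\mathbb P(S\in\cdot\mid T)$ almost surely has full support for every private $T$.

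**Definition 2.2 (Posterior constraint).** Let $C$ be a compact convex set of distributions on $\mathcal S$, with $\pi$ in its relative interior. A signal is $C$-private if $\mathbb P(S\in\cdot\mid T)\in C$ almost surely. We write
$$\overline C(A)=\max_{\mu\in C}\mu(A),\qquad \underline C(A)=\min_{\mu\in C}\mu(A).$$

The interiority assumption loses nothing, because posteriors always stay in the smallest face of $C$ containing $\pi$. The $\varepsilon$-IP constraint is $C=\{\mu:\mu_s/\pi_s\le e^\varepsilon\mu_{s'}/\pi_{s'}\ \forall s,s'\}$. A posterior constraint is non-excluding exactly when it implies $\varepsilon$-IP for some finite $\varepsilon$.

**Definition 2.3 (Hypothesis-testing privacy).** Let $\varphi:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\varphi(\alpha)\ge\alpha$. A signal is

- *pairwise $\varphi$-private* if $\mathbb P(E\mid S=s)\le\varphi(\mathbb P(E\mid S=s'))$ for all tests $E$ and all $s,s'$;
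- *event-level $\varphi$-private* if $\mathbb P(E\mid S\in A)\le\varphi(\mathbb P(E\mid S\notin A))$ for all tests $E$ and all proper $A$.

Here $1-\varphi$ is the trade-off function. Approximate privacy corresponds to $\varphi(\alpha)=\min\{e^\varepsilon\alpha+\delta,1\}$, and pure privacy to $\delta=0$. Gaussian privacy corresponds to $\varphi(\alpha)=\Phi(\Phi^{-1}(\alpha)+\gamma)$. Pairwise pure privacy is $\varepsilon$-IP. Event-level pure privacy says that the signal is $\varepsilon$-IP about every yes/no attribute of $S$.

By Jensen's inequality, pairwise $\varphi$-privacy implies event-level $\varphi$-privacy. Comparing each $\mathbb P(E\mid S=s)$ with $\mathbb P(E)$ shows that the latter implies pairwise $(\varphi\circ\varphi)$-privacy.

### 2.2 Informativeness and Utility

Let $Q_T=\mathbb P(Y=1\mid T)$. The signal $T$ *Blackwell dominates* $T'$ if $\mathbb E\,u(Q_T)\ge\mathbb E\,u(Q_{T'})$ for every continuous convex $u$. Equivalently, some post-processing of $T$ has the same joint law with $Y$ as $T'$ has (Blackwell, 1953).

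The *power curve* of $T$ is
$$V_T(m)=\max\{\mathbb P(Y=1,E): E\text{ is a test of $T$ of size }m\}.$$
By the Neyman–Pearson lemma, it is the integral over $[0,m]$ of the decreasing quantile function of $Q_T$. By the quantile description of the convex order, $T$ dominates $T'$ if and only if $V_T\ge V_{T'}$.

**Definition 2.4 (Universality).** A private signal is *universally optimal* if it Blackwell dominates every private signal. A standard is *universal* if such a signal exists for every $q\in[0,1]^{\mathcal S}$.

## 3 Geometric Representation of Information Structures

Fix a standard. Let $Z_m$ be the set of profiles of size $m$, and define
$$F_m(A)=\max_{x\in Z_m}x(A),\qquad V(m)=\max_{x\in Z_m}\sum_s\min(x_s,y_s).$$
The quantity $F_m(A)$ measures how well a private test of size $m$ can detect $A$. It is concave in $m$ and does not depend on the state. Call $x\in Z_m$ *optimal* if it attains $V(m)$.

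For every $x\in Z_m$ and every $A$,
$$\sum_s\min(x_s,y_s)\le x(A)+y(A^c)\le F_m(A)+y(A^c).\tag{1}$$
Both inequalities are equalities exactly when $x(A)=F_m(A)$, $x\le y$ on $A$, and $x\ge y$ off $A$. We then say that $A$ *certifies* $x$. A certified profile is optimal.

A *path* is a coordinatewise nondecreasing family $(x^m)_{m\in[0,1]}$ with $x^0=0$, $x^1=\pi$ and $x^m(\mathcal S)=m$. It defines an information structure with a uniform signal $T$ by
$$\mathbb P(S=s,T\le m)=x^m_s,\qquad \mathbb P(S=s,Y=1,T\le m)=\min(x^m_s,y_s).$$
In the grid of Wang et al., this places the cells with $Y=1$ at the left of each row. The path is *private* if this $T$ is private, and *optimal* if every $x^m$ is optimal. Each $z\in Z$ lies on a private path, namely the polygon through $0,z,\pi$.

**Lemma 3.1.** *A universally optimal signal exists if and only if a private optimal path exists. Its power curve is then $V$.*

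*Proof.* A test with profile $x$ has $\mathbb P(Y=1,E)\le\sum_s\min(x_s,y_s)$, and a private path through $x$ attains this bound. So $V$ is the pointwise maximum of $V_T$ over private $T$. Hence a private optimal path gives a universally optimal signal.

Conversely, suppose $V_T=V$. Let $U$ be the rank of $Q_T$ in decreasing order, with ties broken at random so that $U$ is uniform on $[0,1]$. Then $U$ is private and the test $\{U\le m\}$ attains $V(m)$. The profiles of these tests form a private optimal path. ∎

A set function with $F(\emptyset)=0$ is *submodular* if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$. It is *strictly* submodular if the inequality is strict whenever neither set contains the other. Let
$$\mathcal B(F)=\{x: x(\mathcal S)=F(\mathcal S),\ x(A)\le F(A)\ \forall A\},$$
and call $A$ *tight* at $x$ if $x(A)=F(A)$. We use three classical facts about a submodular $F$ (Edmonds, 1970; Frank, 1982; see Fujishige, 2005).

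- **(S1)** Let $\emptyset=E_0\subseteq\dots\subseteq E_r=\mathcal S$. Suppose $x(D)\le F(E_{j-1}\cup D)-F(E_{j-1})$ for all $j$ and all $D\subseteq E_j\setminus E_{j-1}$, with equality at $D=E_j\setminus E_{j-1}$. Then $x\in\mathcal B(F)$. In particular, every set is tight at some point of $\mathcal B(F)$.
- **(S2)** $\max_{x\in\mathcal B(F)}\sum_s\min(x_s,y_s)=\min_A\,[F(A)+y(A^c)]$.
- **(S3)** If $-G$ is submodular and $G\le F$, some vector $d$ satisfies $G(A)\le d(A)\le F(A)$ for all $A$.

We also use the following form of the monotonicity argument of Topkis (1978).

**Lemma 3.2.** *Suppose $F_m$ is submodular and continuous in $m$, and $F_m(B)-F_m(A)$ is nondecreasing in $m$ whenever $A\subseteq B$. Then there are points $0=m_0<\dots<m_k=1$ and sets $A_1\supsetneq\dots\supsetneq A_k$ such that $A_i$ minimizes $F_m(A)+y(A^c)$ for all $m\in[m_{i-1},m_i]$.*

*Proof.* Let $G_m=F_m-y$. Its minimizers are closed under intersection. For $m<t$, let $A$ and $B$ be the least minimizers of $G_m$ and $G_t$. Then
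$$G_t(B)-G_t(A\cap B)\ge G_m(B)-G_m(A\cap B)\ge G_m(A\cup B)-G_m(A)\ge0,$$
so $B\subseteq A$. The least minimizer therefore decreases with $m$, and it is constant on each of finitely many intervals. Discard the intervals that are single points, and pass to closures by continuity. ∎

## 4 Geometric Characterization of Universal Standards

### 4.1 Submodularity is necessary

**Theorem 4.1.** *Every non-excluding universal standard has the following properties.*

1. *For each $m$, the function $F_m$ is submodular and $Z_m=\mathcal B(F_m)$.*
2. *For all $A\subseteq B$ and $m\le t$, some private path has $x^m(B)=F_m(B)$ and $x^t(A)=F_t(A)$.*

The proof is in Appendix A. Part 1 says that, as far as tests are concerned, such a standard consists only of limits on answering yes/no questions about the secret.

### 4.2 Exact characterization for posterior constraints

Under a posterior constraint, a test and its complement must both lead to posteriors in $C$. Hence
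$$Z_m=mC\cap(\pi-(1-m)C).\tag{2}$$
Since $\pi$ is in the relative interior of $C$, for all small $\eta>0$ we have
$$Z_\eta=\eta C,\qquad Z_{1-\eta}=\pi-\eta C.\tag{3}$$

**Theorem 4.2.** *A non-excluding posterior constraint $C$ is universal if and only if all of the following hold.*

- **(U1)** *$C=\mathcal B(\overline C)$.*
- **(U2)** *$F_m$ is submodular for every $m\in[0,1]$.*
- **(U3)** *For all $A\subseteq B$ and $m\le t$,*
$$[F_t(B)-F_t(A)]-[F_m(B)-F_m(A)]\ \ge\ (t-m)\,\underline C(B\setminus A).$$

*The three conditions are sufficient even when $C$ is not non-excluding.*

The proof is in Appendix B. To interpret (U3), suppose a test that is best for $B$ is enlarged into one that is best for $A$. Privacy forces the added outcomes to put at least a fraction $\underline C(B\setminus A)$ of their mass on $B\setminus A$. Condition (U3) says that there is room for this mass.

The conditions hold when $C=\{\pi\}$. They also hold for every $C$ when $n=2$, because (U3) is automatic if $A=\emptyset$ or $B=\mathcal S$ (Appendix B). These two cases recover the existence statements of He et al. and Wang et al.

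*Remark on proof techniques.* For sufficiency, separately optimal tests must be joined into one signal. We use (S3) to extend a test backward in size on the coordinates below $y$, and forward on the coordinates above $y$, with a single admissible posterior. An averaging argument then makes these extensions agree.

## 5 Mechanism Design for $n$ Secrets

We now give a condition that is easier to check, leads to a formula, and applies beyond posterior constraints.

### 5.1 A mechanism for totally positive standards

**Definition 5.1.** An *advantage bound* is a function $J(A,m)$ that is concave in $m\in[0,1]$, is submodular in $A$, and satisfies
$$J(A^c,1-m)=J(A,m),\qquad 0\le J(A,m)\le\min\{m\,\pi(A^c),\,(1-m)\,\pi(A)\}.$$
A signal is *$J$-private* if $\operatorname{Cov}(1_{S\in A},1_E)\le J(A,\mathbb P(E))$ for all events $A$ and tests $E$.

The bound is *totally positive* if, for all proper $A\subseteq B$, the function $J(A,m)$ is positive and the ratio $J(B,m)/J(A,m)$ is nondecreasing on $0<m<1$.

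For this standard, (S1) gives $F_m(A)=m\pi(A)+J(A,m)$ and $Z_m=\mathcal B(F_m)$. Here the upper bound on $J$ keeps $\mathcal B(F_m)$ between $0$ and $\pi$. Symmetry and concavity make each of its points the profile of a private two-valued signal.

> **Algorithm 1** (for $0<q_s<1$).
>
> 1. Take the points $m_i$ and sets $A_i$ of Lemma 3.2. Here $A_1=\mathcal S$ and $A_k=\emptyset$.
> 2. Set $j_1(m)=m$, $j_k(m)=1-m$, and $j_i(m)=J(A_i,m)$ for $1<i<k$. Define
> $$c_1=1,\qquad c_{i+1}=c_i\,\frac{j_i(m_i)}{j_{i+1}(m_i)},\qquad v=\min_i c_ij_i.$$
> 3. For $s\in A_i\setminus A_{i+1}$, set $b_s=\pi_s(q_s-m_i)/v(m_i)$.
> 4. Given $S=s$, draw $U$ uniformly from $[0,q_s]$ if $Y=1$, and from $[q_s,1]$ if $Y=0$. Release the least $T\in[0,1]$ satisfying
> $$T+\frac{b_s}{\pi_s}\,v(T)=U.$$

**Theorem 5.1.** *Every totally positive advantage bound defines a universal standard. The optimal power curve is*
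$$V(m)=\min_{A\subseteq\mathcal S}\,[\,m\pi(A)+J(A,m)+y(A^c)\,].\tag{4}$$
*It is attained by a path of the form $x^m=m\pi+v(m)b$ with $v$ concave. If $0<q_s<1$ for all $s$, Algorithm 1 generates the corresponding signal. Other values of $q$ are obtained as limits.*

The proof is in Appendix C. Up to reflection, $U$ is the optimal perfectly private signal of He et al. The algorithm warps it so that all posteriors about the secret lie on one line through $\pi$. The blockwise choice of $b$ resembles the lexicographically optimal base of Fujishige (1980).

In our examples $J(A,m)=J(\pi(A),m)$ with $J(p,m)$ concave in $p$. Submodularity is then automatic. Moreover, after sorting the secrets by decreasing $q_s$, the minimum in (4) can be restricted to the $n+1$ initial segments. Indeed, every point $(\pi(A),y(A))$ lies on or below the polygon through the points of the initial segments, and on each edge a concave function is smallest at an endpoint.

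### 5.2 Hypothesis-testing privacy

Let $R$ be the set of $(\alpha,\beta)\in[0,1]^2$ satisfying
$$\beta\le\varphi(\alpha),\quad \alpha\le\varphi(\beta),\quad 1-\beta\le\varphi(1-\alpha),\quad 1-\alpha\le\varphi(1-\beta).$$
Define
$$J_\varphi(p,m)=p(1-p)\,\max\{d\ge0:(m-pd,\ m+(1-p)d)\in R\}.$$

**Theorem 5.2.** *Let $\pi$ be any prior, and suppose $\varphi$ is not the identity.*

1. *Event-level $\varphi$-privacy is the standard of the totally positive advantage bound $J_\varphi(\pi(A),m)$, and $J_\varphi$ is concave in $p$. Hence the standard is universal, and Theorem 5.1 gives its optimal mechanism.*
2. *If $n\ge3$ and $\varphi(0)=0$, pairwise $\varphi$-privacy is not universal.*
3. *Suppose a non-excluding universal standard allows every pairwise $\varphi$-private signal. Then it allows every two-valued event-level $\varphi$-private signal, and its optimal signal dominates every event-level $\varphi$-private signal.*

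The proof is in Appendix D. When $\varphi$ is the identity, both versions are perfect privacy.

### 5.3 Posterior constraints

Suppose $\underline C(A)<\overline C(A)$ for all proper $A$, and let
$$\tau(A)=\frac{\pi(A)-\underline C(A)}{\overline C(A)-\underline C(A)}\in(0,1).$$
This is the position of the prior within the range of permitted posterior probabilities of $A$.

**Theorem 5.3.** *Suppose in addition that $\overline C$ is submodular and $C=\mathcal B(\overline C)$.*

1. *If $\tau(A)\le\tau(B)$ for all proper $A\subseteq B$, then $C$ is universal. Some universally optimal signal takes at most $n+2$ values and induces at most two posteriors about $S$.*
2. *If $C$ is non-excluding and $\overline C$ is strictly submodular, this monotonicity of $\tau$ is also necessary for universality.*

**Corollary 5.4.** *For every prior, each of the following constraints is universal, with at most $n+2$ signal values.*

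1. *Event-level $\varepsilon$-IP, for $\varepsilon>0$.*
2. *The posterior is within total variation distance $\delta>0$ of $\pi$.*
3. *The posterior $\mu$ satisfies $\lambda\le\mu_s/\pi_s\le\Lambda$ for all $s$, where $0\le\lambda<1<\Lambda$ and $\lambda+\Lambda\ge2$.*

*If instead $0<\lambda<1<\Lambda$ and $\lambda+\Lambda<2$, the third constraint fails to be universal for some prior on three values.*

Both results are proved in Appendix E. The third item includes $\varepsilon$-local information privacy (Calmon and Fawaz, 2012), where $\lambda=e^{-\varepsilon}$ and $\Lambda=e^\varepsilon$. With $\lambda=0$, it includes pointwise maximal leakage (Saeidian et al., 2023) at levels $\varepsilon\ge\ln2$.

*Example.* Take three equally likely secrets, $q=(0.9,0.5,0.1)$, and event-level IP with $\varepsilon=\ln2$. Algorithm 1 gives $v(m)=\min(m,1-m)$ and $b=(2/15,0,-2/15)$. The optimal signal induces the beliefs $1,\,0.8,\,0.2,\,0$ about $Y$, with probabilities $1/6,\,1/3,\,1/3,\,1/6$.

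## 6 Two Approximately Independent Signals

He et al. characterized the beliefs that two independent signals can induce, using a theorem of Lorentz (1949). Wang et al. noted that this tool is unavailable once independence is relaxed. Formula (4) provides a replacement.

Let $J(p,m)$ be concave in $p$, and suppose $J(\pi(A),m)$ is a totally positive advantage bound for every finite prior. The bounds in Theorem 5.2(1) and in the three items of Corollary 5.4 qualify. Call two signals *$J$-dependent* if
$$\operatorname{Cov}(1_{E_1},1_{E_2})\le J(\mathbb P(E_1),\mathbb P(E_2))$$
for all independently randomized tests $E_1$ of the first signal and $E_2$ of the second.

**Theorem 6.1.** *Let $\nu_1,\nu_2$ be distributions on $[0,1]$ with common mean $\bar y$. Let $V_i(m)$ be the integral over $[0,m]$ of the decreasing quantile function of $\nu_i$. There exist a binary state and $J$-dependent signals with belief distributions $\nu_1,\nu_2$ if and only if*
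$$V_1(p)+V_2(m)\le\bar y+pm+J(p,m)\qquad\text{for all }p,m\in[0,1].$$

*Proof.* Necessity follows from the inequality
$$\mathbb P(Y=1,E_1)+\mathbb P(Y=1,E_2)\le\bar y+\mathbb P(E_1\cap E_2).$$

For sufficiency, let $q(\cdot)$ be the decreasing quantile function of $\nu_1$. Divide $[0,1]$ into $N$ equal cells. Let $S$ be a uniformly random cell, and let $q_s$ be the average of $q(\cdot)$ on cell $s$. By (4), restricted to initial segments, the uniform signal $T_N$ of the optimal path satisfies $\mathbb P(Y=1,T_N\le m)\ge V_2(m)$.

Draw $W_N$ uniformly from the cell $S$. A test of $W_N$ is a mixture of events about $S$. Concavity in $p$ therefore shows that $W_N$ and $T_N$ are $J$-dependent.

Take a subsequential weak limit $(W,T,Y)$. Both signal marginals are uniform for every $N$. So expectations of products $g(W_N)h(T_N)\kappa(Y)$ converge for all bounded measurable $g,h,\kappa$, by $L^1$ approximation with continuous functions. Thus $W$ and $T$ are $J$-dependent, $\mathbb P(Y=1\mid W)=q(W)$, and $V_T\ge V_2$. By Blackwell's theorem, a post-processing of $T$ has belief distribution $\nu_2$. Post-processing preserves $J$-dependence. ∎

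## 7 Conclusion

For a binary state, we determined exactly which non-excluding posterior constraints let a data holder serve every decision maker optimally with one signal. Pairwise inferential privacy with $\varepsilon>0$ has this property only for binary secrets. Its event-level version has it for every finite secret, as do the approximate and Gaussian variants, and one formula gives the optimal mechanisms.

Some questions remain. Our necessary conditions do not cover standards that can rule out a secret value. Outside posterior constraints, we have not shown that total positivity is necessary. Finally, like Wang et al., we assume that the prior is known.

## References

- D. Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- H. Brenner and K. Nissim (2014). Impossibility of differentially private universally optimal mechanisms. *SIAM J. Comput.* 43.
- F. du Pin Calmon and N. Fawaz (2012). Privacy against statistical inference. *Allerton*.
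- J. Dong, A. Roth and W. Su (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.
- J. Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- E. Ercan (2026). Vector balancing in convex order. arXiv:2609.38228.
- A. Frank (1982). An algorithm for submodular functions on graphs. *Ann. Discrete Math.* 16.
- S. Fujishige (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5.
- S. Fujishige (2005). *Submodular Functions and Optimization*, 2nd ed. Elsevier.
- A. Ghosh and R. Kleinberg (2016). Inferential privacy guarantees for differentially private mechanisms. arXiv:1603.01508.
- A. Ghosh, T. Roughgarden and M. Sundararajan (2009). Universally utility-maximizing privacy mechanisms. *STOC*.
- K. He, F. Sandomirskiy and O. Tamuz (2022). Private private information. arXiv:2112.14356.
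- P. Huber and V. Strassen (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1.
- D. Kifer and A. Machanavajjhala (2014). Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.* 39.
- G. Lorentz (1949). A problem of plane measure. *Amer. J. Math.* 71.
- L. Lovász (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.
- S. Saeidian, G. Cervia, T. Oechtering and M. Skoglund (2023). Pointwise maximal leakage. *IEEE Trans. Inf. Theory* 69.
- I. Schmutte and N. Yoder (2022). Information design for differential privacy. arXiv:2202.05452.
- P. Strack and K. H. Yang (2024). Privacy-preserving signals. *Econometrica* 92.
- D. Topkis (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.
- S. Wang, S. Zheng, Z. Lin, G. Fanti and Z. S. Wu (2024). Inferentially-private private information. arXiv:2410.17095.
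- Z. Xu and W. Zhao (2025a). Privacy structure and Blackwell frontier. arXiv:2511.10226.
- Z. Xu and W. Zhao (2025b). Privacy-constrained signals. arXiv:2511.21196.
- Z. Zhang (2026). Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562.

# Appendix

## A Proof of Theorem 4.1

Under a non-excluding standard, every private path is strictly increasing in each coordinate.

**Lemma A.1.** *Let $0<m<1$ and let $w\in\mathbb R^{\mathcal S}$ be nonconstant. Let $A$ be the set where $w$ is largest, and $B$ the complement of the set where it is smallest. Every maximizer $z$ of $\langle w,\cdot\rangle$ on $Z_m$ has $z(A)=F_m(A)$. Moreover, some private path has $x^t(B)=F_t(B)$ for all $t\le m$ and $x^t(A)=F_t(A)$ for all $t\ge m$.*

*Proof.* After an affine change of $w$, assume $w=1$ on $A$ and $w=0$ off $B$. Choose the state with $y=\pi$ on $A$, $y=z$ on $B\setminus A$, and $y=0$ off $B$. For $x\in Z_m$,
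$$\sum_s\min(x_s,y_s)\le\langle w,x\rangle+\langle1-w,y\rangle\le\langle w,z\rangle+\langle1-w,y\rangle,$$
and both are equalities at $x=z$. They are therefore equalities at every optimal $x$. Since $0<w_s<1$ on $B\setminus A$, the first forces $x=y=z$ there. The second then gives $x(A)=z(A)$.

Take a private optimal path, using Lemma 3.1. For $t>m$, strict monotonicity gives $x^t_s>y_s$ on $B\setminus A$. Near $x^t$ in $Z_t$, the objective thus equals $x(A)$ plus a constant. So $x^t$ is a local maximizer of $x(A)$ on the convex set $Z_t$, and hence $x^t(A)=F_t(A)$.

For $t<m$ we have $x^t_s<y_s$ on $B\setminus A$, and the same argument gives $x^t(B)=F_t(B)$. Concave functions are continuous on $(0,1)$, so both identities also hold at $t=m$. In particular, $z(A)=x^m(A)=F_m(A)$. ∎

*Part 1.* The cases $m\in\{0,1\}$ are immediate. Otherwise let $h(w)=\max_{x\in Z_m}\langle w,x\rangle$. Suppose $w$ has distinct values $w_{(1)}>\dots>w_{(r)}$, and put $L_j=\{s:w_s\ge w_{(j)}\}$. We claim that $h$ is the Lovász (1983) extension of $F_m$:
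$$h(w)=w_{(r)}m+\sum_{j<r}(w_{(j)}-w_{(j+1)})F_m(L_j).\tag{5}$$

This is clear for $r=1$. For $r>1$, take $0\le c<w_{(1)}-w_{(2)}$. By Lemma A.1, a maximizer for $w-c1_{L_1}$ also maximizes $x(L_1)$. Hence $h(w)=h(w-c1_{L_1})+cF_m(L_1)$. Let $c$ tend to $w_{(1)}-w_{(2)}$, and use induction on $r$ to obtain (5).

By (5), $F_m(A\cup B)+F_m(A\cap B)=h(1_A+1_B)\le F_m(A)+F_m(B)$. Also by (5), every $x\in\mathcal B(F_m)$ satisfies $\langle w,x\rangle\le h(w)$ for all $w$, and so lies in $Z_m$. The reverse inclusion holds by the definition of $F_m$.

*Part 2.* If $m\in\{0,1\}$, $B=\mathcal S$ or $A=\emptyset$, one of the two requirements holds for every path. A polygon through a maximizer meets the other. In the remaining cases, apply Lemma A.1 to $w=1_A+1_B$. ∎

## B Proof of Theorem 4.2

*Necessity.* Theorem 4.1(1) gives (U2), and together with (3) it gives (U1). For (U3), take the path of Theorem 4.1(2). It satisfies
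$$F_t(B)-F_t(A)\ge x^t(B\setminus A),\qquad F_m(B)-F_m(A)\le x^m(B\setminus A).$$
Subtract, and use $x^t-x^m\in(t-m)C$. When $A=\emptyset$ or $B=\mathcal S$, the path exists without any universality assumption, so these cases of (U3) always hold.

*Sufficiency.* By (U1) and (2), the set $Z$ is a polytope, and $Z_m$ is cut out by $x(\mathcal S)=m$ and upper bounds on the sums $x(A)$. So $Z_m=\mathcal B(F_m)$, and each $F_m(A)$ is continuous and piecewise affine in $m$. By (3) and (U2), $\overline C$ is submodular, and hence so is $-\underline C$.

**Lemma B.1.** *Let $m<t$. Let $x\in Z_m$ and $x'\in Z_t$ satisfy $x(A)=F_m(A)$ and $x'(A)=F_t(A)$. There is $d\in(t-m)C$ such that*
$$(x'-d)(D)\le F_m(D)\qquad(D\subseteq A),$$
$$(x+d)(D)\le F_t(A\cup D)-F_t(A)\qquad(D\subseteq A^c),$$
*with equality at $D=A$ and at $D=A^c$, respectively.*

*Proof.* Define
$$H(E)=F_m(A\setminus E)-x'(A\setminus E)+F_t(A\cup E)-x(A\cup E).$$
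Then $H(\emptyset)=0$ and $H(\mathcal S)=t-m$, and $H$ is submodular by (U2). Apply (U3) to the pair $A\setminus E\subseteq A\cup E$, whose difference is $E$:
$$H(E)\ge[F_t(A\cup E)-F_t(A\setminus E)]-[F_m(A\cup E)-F_m(A\setminus E)]\ge(t-m)\underline C(E).$$

By (S3), some $d$ satisfies $(t-m)\underline C(E)\le d(E)\le H(E)$ for all $E$. Then $d(\mathcal S)=t-m$, and (U1) gives $d\in(t-m)C$.

We have $H(A)=F_t(A)-F_m(A)$ and $H(A)+H(A^c)=t-m$. So $d(A)=H(A)$ and $d(A^c)=H(A^c)$, which are the two claimed equalities. The first family of inequalities is now a restatement of $d(A\setminus D)\le H(A\setminus D)$. The second is a restatement of $d(D)\le H(D)$. ∎

By (U3), Lemma 3.2 applies. Refine its grid, repeating sets as needed, so that $F_m(A_i)$ is affine on $[m_{i-1},m_i]$. Let $O_i$ be the compact convex set of optimal profiles of size $m_i$. By (S2), every member of $O_i$ is certified by $A_i$ if $i\ge1$, and by $A_{i+1}$ if $i<k$.

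For $\mathbf z,\tilde{\mathbf z}\in\prod_iO_i$, write $\mathbf z\to\tilde{\mathbf z}$ if, for each $i\ge1$, the vector
$$d^i=\begin{cases}z^i-\tilde z^{i-1}&\text{on }A_i,\\ \tilde z^i-z^{i-1}&\text{off }A_i\end{cases}$$
lies in $(m_i-m_{i-1})C$. The graph of this relation is closed and convex.

We claim that every $\mathbf z$ has a successor. Obtain $d^i$ from Lemma B.1 applied to $z^{i-1},z^i,A_i$. For $0<i<k$, set
$$\tilde z^i=\begin{cases}z^{i+1}-d^{i+1}&\text{on }A_{i+1},\\ z^i&\text{on }A_i\setminus A_{i+1},\\ z^{i-1}+d^i&\text{off }A_i.\end{cases}$$
The first and third blocks satisfy the hypotheses of (S1) for $F_{m_i}$, by Lemma B.1. The middle block does too, because $A_i$ and $A_{i+1}$ are tight at $z^i$. So $\tilde z^i\in Z_{m_i}$, and $A_i$ is tight at $\tilde z^i$.

All the vectors $d^j$ are nonnegative, so $\tilde z^i\le y$ on $A_i$ and $\tilde z^i\ge y$ off $A_i$. Thus $A_i$ certifies $\tilde z^i$, and $\tilde z^i\in O_i$.

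At the two ends, $F_0=0$ and $F_1=\pi$. Lemma B.1 then forces $z^1-d^1=0$ on $A_1$ and $z^{k-1}+d^k=\pi$ off $A_k$. Setting $\tilde z^0=0$ and $\tilde z^k=\pi$ proves the claim.

Choose a sequence $\mathbf z_0\to\mathbf z_1\to\cdots$. By convexity,
$$\frac1N\sum_{j=0}^{N-1}\mathbf z_j\ \to\ \frac1N\sum_{j=1}^{N}\mathbf z_j$$
in the sense of the relation. The two averages differ by $O(1/N)$, so any limit point $\mathbf z$ is its own successor. This means $z^i-z^{i-1}\in(m_i-m_{i-1})C$ for all $i$.

The polygon through the points $z^i$ is therefore a private path. On its $i$th segment, $A_i$ certifies both endpoints and $F_m(A_i)$ is affine, so $A_i$ certifies every point. Lemma 3.1 completes the proof. ∎

## C Proof of Theorem 5.1

We use the fact that $J(A,m)/m$ is nonincreasing and $J(A,m)/(1-m)$ is nondecreasing, by concavity and nonnegativity.

*Step 1: Lemma 3.2 applies.* The function $J$ is continuous in $m$, by concavity and its upper bound. Let $A\subseteq B$, and put $p=\pi(B\setminus A)$ and $\Delta(m)=J(B,m)-J(A,m)$. Submodularity gives
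$$-mp\le-J((B\setminus A)^c,m)\le\Delta(m)\le J(B\setminus A,m)\le(1-m)p.$$

If neither set is proper, then $\Delta=0$. Otherwise let $\ell(m)$ be the logarithmic derivative of $J(E,m)$ for a proper $E\in\{A,B\}$. Almost everywhere, $-1/(1-m)\le\ell\le1/m$. Total positivity gives $\Delta'\ge\ell\Delta\ge-p$. So $F_m(B)-F_m(A)=mp+\Delta(m)$ is nondecreasing.

Until Step 6, assume $0<q_s<1$ for all $s$. The unique minimizers at $m=0$ and $m=1$ are then $\mathcal S$ and $\emptyset$, so $A_1=\mathcal S$ and $A_k=\emptyset$. Write $I_i=[m_{i-1},m_i]\cap(0,1)$ and $x^m=m\pi+v(m)b$.

*Step 2: the function $v$.* The ratio $c_{i+1}j_{i+1}/(c_ij_i)$ is nonincreasing and equals $1$ at $m_i$. Hence $v=c_ij_i$ on $I_i$. As a minimum of concave functions, $v$ is concave. It is continuous, positive on $(0,1)$, and zero at both ends.

*Step 3: $A_i$ is tight on $I_i$.* The ratio $\gamma_i=J(A_i,m)/v(m)$ is constant on $I_i$, and $\gamma_1=\gamma_k=0$. Both $A_i$ and $A_{i+1}$ are minimizers at $m_i$, so
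$$y(A_i\setminus A_{i+1})=F_{m_i}(A_i)-F_{m_i}(A_{i+1}).$$
By the definition of $b$, this gives $b(A_i\setminus A_{i+1})=\gamma_i-\gamma_{i+1}$. Summing yields $b(A_i)=\gamma_i$. Thus $b(\mathcal S)=0$, and $x^m(A_i)=F_m(A_i)$ on $I_i$. The definition of $b$ also gives
$$x^{m_i}_s=y_s\qquad(s\in A_i\setminus A_{i+1}).\tag{6}$$

*Step 4: $x^m\in Z_m$.* For $0<m<1$, let $\sigma_m(E)=J(E,m)/v(m)-b(E)$. We must show $\sigma_m\ge0$. This function is submodular, and it has three further properties.

- For $m\in I_i$, we have $\sigma_m(A_i)=0$, by Step 3.
- On $I_i$, $\sigma_m(E)$ is nonincreasing in $m$ if $E\subseteq A_i$, and nondecreasing if $E\supseteq A_i$. This follows from $v=c_ij_i$, using total positivity when $1<i<k$ and concavity when $i\in\{1,k\}$.
- If $A_{i+1}\subseteq E\subseteq A_i$, then $\sigma_{m_i}(E)\ge0$. Indeed, minimality of $A_{i+1}$ and (6) give $F_{m_i}(E)\ge F_{m_i}(A_{i+1})+y(E\setminus A_{i+1})=x^{m_i}(E)$.

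We first show that $\sigma_m(E)\ge0$ for $m\in I_i$ and $E\subseteq A_i$, by downward induction on $i$. For $i=k$, the only such set is empty. For $i<k$, submodularity gives
$$\sigma_m(E)\ge\sigma_{m_i}(E)\ge\sigma_{m_i}(E\cap A_{i+1})+\sigma_{m_i}(E\cup A_{i+1})\ge0.$$
The last inequality uses the induction hypothesis and the third property.

We next show the same for $E\supseteq A_i$, by upward induction. For $i=1$, the only such set is $\mathcal S$. For $m\in I_{i+1}$ and $E\supseteq A_{i+1}$,
$$\sigma_m(E)\ge\sigma_{m_i}(E)\ge\sigma_{m_i}(E\cap A_i)+\sigma_{m_i}(E\cup A_i)\ge0.$$

Finally, for arbitrary $E$ and $m\in I_i$, we have $\sigma_m(E)\ge\sigma_m(E\cap A_i)+\sigma_m(E\cup A_i)\ge0$.

*Step 5: privacy and optimality.* Let $g:[0,1]\to[0,1]$ be measurable with $\int g=m$. Since $v'$ is nonincreasing and has integral zero,
$$-v(1-m)\le\int gv'\le v(m).$$
So the vector $\int g(t)\,dx^t=m\pi+(\int gv')\,b$ lies on the segment between $x^m$ and $\pi-x^{1-m}$. Both endpoints belong to $Z_m$, by Step 4 and the symmetry of $J$. Hence the vector belongs to $Z_m$.

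Taking $g$ to be the indicator of an interval shows that $(x^m)$ is nondecreasing, so it is a path. Taking general $g$ shows that every test of its signal has its profile in $Z$, so the path is private.

By (6) and monotonicity, for $m\in I_i$ we have $x^m\le y$ on $A_i$ and $x^m\ge y$ off $A_i$. Together with Step 3, this shows that $A_i$ certifies $x^m$. The path is therefore optimal, and (1) gives (4). The last step of Algorithm 1 is inverse-transform sampling for this path.

*Step 6: general $q$.* Approximate $q$ by vectors in $(0,1)^{\mathcal S}$, and normalize the resulting pairs $(v,b)$ by $\max v=1$. The vectors $b$ are then bounded, and paths are $1$-Lipschitz. So along a subsequence, $b$ converges and the paths converge uniformly. If the limit of $b$ is nonzero, then $v$ converges uniformly as well. Otherwise the limiting path is $m\pi$.

In both cases the limit has the required form, and $x^m\in Z_m$. It is private by the argument of Step 5. It attains the right side of (4), which is continuous in $y$, so it is optimal by (1). ∎

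## D Proof of Theorem 5.2

The set $R$ is compact and convex and contains the diagonal. It is invariant under $(\alpha,\beta)\mapsto(\beta,\alpha)$ and under $(\alpha,\beta)\mapsto(1-\alpha,1-\beta)$. Let $d(p,m)$ be the maximum in the definition of $J_\varphi$.

*Part 1.* Take a proper event $A$ with $\pi(A)=p$ and a test $E$. Put $\beta=\mathbb P(E\mid S\in A)$ and $\alpha=\mathbb P(E\mid S\notin A)$. The test has size $\alpha+p(\beta-\alpha)$, and its covariance with $A$ is $p(1-p)(\beta-\alpha)$.

Event-level privacy says that $(\alpha,\beta)\in R$ for all $A$ and $E$. When $\beta\ge\alpha$, this is the covariance bound $J_\varphi$ for $A$. When $\beta<\alpha$, it is the bound for $A^c$. So the two standards coincide.

The symmetry of $J_\varphi$ follows from the symmetries of $R$. Its upper bound follows from $\alpha\ge0$ and $\beta\le1$. Concavity in $m$ follows from convexity of $R$. Since $\varphi$ is concave and is not the identity, $\varphi(\alpha)>\alpha$ on $(0,1)$. Hence $d(p,m)>0$ for $0<m<1$.

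For concavity in $p$, note that $\varphi$ is an infimum of nondecreasing affine functions. Within $\{\beta\ge\alpha\}$, the set $R$ is therefore cut out by inequalities $c_1\beta-c_0\alpha\le e$, with $c_0,c_1\ge0$ not both zero. For $0<p<1$, substitution gives
$$J_\varphi(p,m)=\inf_{(c_0,c_1,e)}\ \frac{e-(c_1-c_0)m}{c_1/p+c_0/(1-p)}.$$
Each numerator is nonnegative, because $(m,m)\in R$. A weighted harmonic mean of $p$ and $1-p$ is concave. So $J_\varphi$ is concave in $p$, and $J_\varphi(\pi(A),m)$ is submodular in $A$.

For total positivity, let $p<p'$ and $m<t$. Say that a point $(\alpha,\beta)$ has *height* $\beta-\alpha$ and *$p$-size* $\alpha+p(\beta-\alpha)$. Both are linear functions of the point. The set $R$ contains a point $P$ with $p$-size $t$ and height $h=d(p,t)$. It also contains a point $P'$ with $p'$-size $m$ and height $h'=d(p',m)$. Put
$$\rho=p'-p,\qquad\theta=t-m,\qquad r=\frac{\theta+\rho h}{\theta+\rho h'}.$$
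Consider the points $\kappa P+(1-\kappa)P'\in R$.

- At $\kappa=\rho h'/(\theta+\rho h')$, the point has $p$-size $m$ and height $h'r$.
- At $\kappa=\theta/(\theta+\rho h)$, the point has $p'$-size $t$ and height $h/r$.

Therefore $d(p,m)\,d(p',t)\ge hh'=d(p,t)\,d(p',m)$. This is total positivity.

*Part 2.* Write $a_s=x_s/\pi_s$. A profile belongs to the pairwise standard exactly when $(a_s,a_{s'})\in R$ for all $s,s'$. Since $R$ is convex and symmetric and contains the diagonal, this remains true when one coordinate is moved within $[\min a,\max a]$.

Profiles with $a$ constant on $A$ and constant on $A^c$ show that the pairwise standard satisfies
$$F_m(A)\ge m\pi(A)+J_\varphi(\pi(A),m).\tag{7}$$

As $\varphi(0)=0$, the pairwise standard is non-excluding. Suppose it is universal, and label the secrets $1,\dots,n$. By Theorem 4.1(2), some profile of size $1/2$ maximizes $a_1$ and minimizes $a_n$ simultaneously. Non-exclusion gives $0<a_s<1$ for all $s$.

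If $a_2>\min a$, lower $a_2$ slightly and restore the size by mixing with the all-ones vector. This increases $a_1$, a contradiction. If $a_2<\max a$, raise $a_2$ slightly and restore the size by mixing with the zero vector. Since $n\ge3$, this decreases $a_n$, again a contradiction. So $a$ is constant, which contradicts (7) for $A=\{1\}$.

*Part 3.* The standard in question also satisfies (7). By Theorem 4.1(1), its set $Z_m=\mathcal B(F_m)$ contains every event-level profile of size $m$. Closure under post-processing gives the first claim, and Lemma 3.1 gives the second. ∎

## E Proofs of Theorem 5.3 and Corollary 5.4

Let
$$G_m^+=m\overline C,\qquad G_m^-=\pi-(1-m)\underline C,\qquad G_m=\min(G^+_m,G^-_m).$$
By (2), $Z_m=\mathcal B(G_m)$. Both $G_m^+$ and $G^-_m$ are submodular. For proper $A$, the minimum is $G^+_m(A)$ when $m\le\tau(A)$, and $G^-_m(A)$ when $m\ge\tau(A)$.

*Theorem 5.3, part 1.* We first show that $G_m$ is submodular. Take incomparable sets $A,B$ with $\tau(A)\le\tau(B)$. For $m\le\tau(A)$, the submodular inequality for $G_m$ follows from that for $G_m^+$. For $m\ge\tau(B)$, it follows from that for $G_m^-$. On $[\tau(A),\tau(B)]$, monotonicity of $\tau$ makes all four terms affine in $m$. The inequality holds at both endpoints, and hence throughout.

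So $C$-privacy is $J$-privacy for the advantage bound
$$J(A,m)=\min\{m(\overline C(A)-\pi(A)),\ (1-m)(\pi(A)-\underline C(A))\}.$$
For proper $A$ this is a *tent*, meaning a minimum of positive multiples of $m$ and $1-m$, with its peak at $\tau(A)$. For proper $A\subseteq B$, the ratio $J(B,m)/J(A,m)$ is first constant, then proportional to $m/(1-m)$, and then constant. Thus $J$ is totally positive, and Theorem 5.1 applies.

The function $v$ in Algorithm 1 is also a tent, and this persists in the limit of Step 6 when $b\ne0$. The path therefore has at most two segments, so there are at most two posteriors about $S$.

Cut $[0,1]$ at the peak of $v$ and, for each $s$, at one point where $x_s^m=y_s$. The posterior about $(S,Y)$ is constant on each of the at most $n+2$ resulting intervals. It suffices to release the interval that contains $T$.

*Theorem 5.3, part 2.* Suppose $C$ is universal. By strict submodularity, the sets that are tight at any one point of $C$ form a chain. We first show that $F_t(A)=G_t(A)$ for proper $A$ and $0<t<1$.

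For $z\in Z_t$, put $\mu(z)=z/t$ and $\nu(z)=(\pi-z)/(1-t)$. Choose $\eta<\min(t,1-t)$ satisfying (3).

Let $s\notin A$. Theorem 4.1(2) gives a private path with $x^t(A)=F_t(A)$ and with $\mathcal S\setminus\{s\}$ tight at $x^\eta/\eta$. The point $\mu(x^t)$ is a strict convex combination of $x^\eta/\eta$ and another point of $C$. So any set that is tight at $\mu(x^t)$ is also tight at $x^\eta/\eta$, and is comparable with $\mathcal S\setminus\{s\}$. Hence no proper set containing $s$ is tight at $\mu(x^t)$.

Now let $s\in A$. Apply Theorem 4.1(2) to $\{s\}\subseteq A$ at the sizes $t<1-\eta$. The resulting path has $x^t(A)=F_t(A)$, and $\mathcal S\setminus\{s\}$ is tight at $(\pi-x^{1-\eta})/\eta$. As before, no proper set containing $s$ is tight at $\nu(x^t)$.

Let $z$ be the average of these $n$ profiles $x^t$. Then $z(A)=F_t(A)$. The proper tight sets of $\mu(z)$ form a chain inside $A$, and those of $\nu(z)$ form a chain inside $A^c$.

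Suppose that $A$ is not tight at $\mu(z)$ and that $A^c$ is not tight at $\nu(z)$. Then some $i\in A$ lies in no proper tight set of $\mu(z)$, and some $j\notin A$ lies in no proper tight set of $\nu(z)$. Moving a little mass from $z_j$ to $z_i$ stays in $Z_t$ and increases $z(A)$, a contradiction. So $F_t(A)$ equals $G_t^+(A)$ or $G_t^-(A)$. Since $F_t\le G_t$, we obtain $F_t(A)=G_t(A)$.

Finally, suppose $A\subsetneq B$ are proper and $\tau(B)<\tau(A)$. On the interval between these two numbers, (U3) reads
$$\underline C(B)-\overline C(A)\ge\underline C(B\setminus A).$$
Equivalently, $\overline C(A\cup B^c)\ge\overline C(A)+\overline C(B^c)$. This contradicts strict submodularity, because $A$ and $B^c$ are disjoint and nonempty. ∎

*Corollary 5.4.* In each case $C=\mathcal B(\overline C)$, and $\overline C(A)$ is a concave function of $p=\pi(A)$, so it is submodular. For proper $A$, direct calculation gives the following values.

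| Constraint | $\overline C(A)$ | $\tau(A)/(1-\tau(A))$ |
|---|---|---|
| Event-level $\varepsilon$-IP | $\dfrac{e^\varepsilon p}{e^\varepsilon p+1-p}$ | $\dfrac{1+(e^\varepsilon-1)p}{1+(e^\varepsilon-1)(1-p)}$ |
| Total variation | $\min\{p+\delta,1\}$ | $\dfrac{\min(\delta,p)}{\min(\delta,1-p)}$ |
| Ratio bounds, with $\kappa=\frac{1-\lambda}{\Lambda-1}\le1$ | $\min\{\Lambda p,\ 1-\lambda(1-p)\}$ | $\dfrac p{1-p}$ clipped to $[\kappa,1/\kappa]$ |

The last column is nondecreasing in $p$, so Theorem 5.3(1) applies.

Now let $\lambda>0$ and $\lambda+\Lambda<2$. Take $\pi=(p,1-2p,p)$ with $1/(2\Lambda)<p<1/2$. With $a_s=x_s/\pi_s$, the constraints defining $Z_m$ are $x(\mathcal S)=m$ and
$$\lambda m\le a_s\le\Lambda m,\qquad\lambda(1-m)\le1-a_s\le\Lambda(1-m).$$
Set $a_1=\Lambda m$ and $a_3=1-\Lambda(1-m)$, and let the size determine $a_2$. At $m=1/2$ we have $a_2=1/2$, and all inequalities other than the two just imposed as equalities are strict. So this profile is feasible for $m$ near $1/2$. It maximizes $a_1$ and minimizes $a_3$, and hence
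$$F_m(\{1,2\})-F_m(\{1\})=m-p\,(1-\Lambda(1-m))-p\Lambda m.$$
The slope in $m$ is $1-2p\Lambda<0$, which violates (U3). The constraint is non-excluding, so by Theorem 4.2 it is not universal. ∎
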